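# BANDWIDTH SELECTION FOR LARGE PRECISION MATRICES BEYOND THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for selecting the bandwidth $K$ of a $p\times p$ precision matrix require $K$ to be smaller than the sample size $n$. This paper shows that the restriction is not intrinsic, and finds the signal strength needed for exact recovery for all $K\le p/2$. For Gaussian data with a bounded spectrum, the threshold for the average size of the entries on the outermost diagonal is $(n\sqrt p)^{-\alpha(K/n)/2}$, up to powers of its own logarithm. The exponent $\alpha$ equals one when $K\le n$ and is a ratio of elliptic integrals when $K>n$. A single criterion attains the threshold without knowing the order of $K$. Consequently, a band whose signal tends to zero can be recovered if and only if $K\le np^{o(1)}$.

*Key words and phrases:* Banding, harmonic measure, large $p$ small $n$, minimax lower bound, precision matrix, U-statistic.

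## 1. Introduction

In this paper we determine when the bandwidth of a precision matrix can be recovered. Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(0,\Sigma)$ vectors and let $\Omega=\Sigma^{-1}=(\omega_{ij})$. The bandwidth $K=K(\Sigma)$ is the largest $|i-j|$ with $\omega_{ij}\ne0$. It is the Markov order of the coordinates, and it is the parameter needed by the banded Cholesky estimator of Bickel and Levina [2008].

Several selection methods are available. An et al. [2014] allow $K\le n-4$, and Cheng et al. [2017] allow $K=O(\sqrt{n/\log p})$. Lee and Lin [2020] take $K$ to be at most a fraction of $n$, with nonzero Cholesky entries of order at least $n^{-1/2}$. Zhu et al. [2025] average the absolute least squares estimates along each diagonal of the Cholesky factor. Their criterion is consistent when the population average on the $K$th diagonal is of larger order than $\sqrt{\log p/n}$. None of these results covers $K>n$, where a variable can no longer be regressed on its $K$ predecessors.

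We keep the idea of averaging along a diagonal, which Qiu and Chen [2012] used for covariance matrices, and show that it can replace regression altogether. We also prove a matching lower bound.

The closest result is due to Lu [2026], who estimates one linear functional of a dense regression vector when the ratio $\gamma>1$ of dimension to sample size stays bounded. The minimax squared error there is $n^{-\alpha(\gamma)}$. The exponent $\alpha$, its description as a harmonic measure, and the extremal functions in Lemma 3.2(i) below all appear in that work. Our problem pools about $p$ entries of unknown signs, the ratio $K/n$ is unrestricted, and $p$ may grow faster than any power of $n$. Biases and divergences must therefore be controlled far below any power of $n$. We do this by comparing both with moments of complex random matrices (Lemmas 3.3–3.5).

Polynomial approximation of an inverse covariance matrix, followed by unbiased estimation, was used by Kong and Valiant [2018]. The duality between approximation and least favorable priors goes back to Lepski et al. [1999].

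## 2. Selection of the Bandwidth and its Limits

In this section we define the parameter space, construct the criterion, and state the upper and lower bounds.

### 2.1 The Parameter Space and the Threshold

Fix $\kappa>1$ and put $\theta=1-1/\kappa$. For $r=1,2$, let
$$w_r(k)=\Big\{\frac1{p-k}\sum_{i=1}^{p-k}|\omega_{i,i+k}|^r\Big\}^{1/r},$$
and consider the classes
$$\mathcal U_r(K,\delta)=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \ K(\Sigma)=K,\ \ w_r(K)\ge\delta\}.$$
Any other fixed spectral interval reduces to this one by scaling.

If $\Omega=T^\top D^{-1}T$ is the modified Cholesky decomposition, then $\omega_{j,j-K}=t_{j,j-K}/D_{jj}$. Hence $w_1(K)$ is within a factor $\kappa$ of the signal used by Zhu et al. [2025]. We prove the upper bound on $\mathcal U_2$ and the lower bound on $\mathcal U_1\subset\mathcal U_2$, so both hold for either class.

**Assumption 2.1.** The observations are independent $N_p(0,\Sigma)$ vectors, $n\to\infty$, and $\log p\le n^{1/3}$.

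Set $\alpha(\gamma)=1$ for $0\le\gamma\le1$. For $\gamma\ge1$, set
$$\alpha(\gamma)=\frac{J_\gamma(1)}{J_\gamma(\sqrt\gamma)},\qquad J_\gamma(x)=\int_\theta^x\frac{dy}{\sqrt{y(y-\theta)(1-\theta y/\gamma)}}. \tag{2.1}$$
Finally, define
$$\ell=\lceil\log(np)\rceil,\qquad \varepsilon_n=(n\sqrt p)^{-1/2},\qquad \delta_K=\varepsilon_n^{\alpha(K/n)},\qquad \lambda_K=\log(e/\delta_K).$$

### 2.2 The Criterion

For a real polynomial $f(y)=\sum_jf_jy^j$, write $\|f\|_\rho=\sum_j|f_j|\rho^j$. For $\rho>1$ and $0<\varepsilon<1$, let $d(\rho,\varepsilon)=\lceil\log(1/\varepsilon)/\log(\rho/\theta)\rceil$ and
$$\Delta(\rho,\varepsilon)=\min_{\deg f\le d(\rho,\varepsilon)}\Big\{\max_{0\le y\le\theta}\Big|f(y)-\frac1{1-y}\Big|+\varepsilon\|f\|_\rho\Big\}. \tag{2.2}$$
For each candidate $1\le k\le p/2$, put
$$s_k=\lceil(1+1/\ell)\max(n,k)\rceil,\qquad \rho_k=\sqrt{s_k/n},\qquad \tau_k=\Delta(\rho_k,\ell^7\varepsilon_n),$$
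and let $f^{(k)}$ attain the minimum that defines $\tau_k$.

Split $\{1,\dots,p-k\}$ into consecutive segments of length $\lceil k/\ell\rceil$, the last possibly shorter. To the segment $A=\{i,\dots,i'\}$ attach the window $\bar A=\{i,\dots,i'+k\}$, which has at most $s_k$ elements. With $\Sigma_{\bar A}$ denoting the principal submatrix, define
$$Q_k(\Sigma)=\frac1{p-k}\sum_A\sum_{i\in A}\big[f^{(k)}(I-\Sigma_{\bar A})\big]_{i,i+k}^2 .$$

Any polynomial of degree $D<n$ on symmetric matrices can be written as $F(S)=\sum_{j\le D}F_j(S,\dots,S)$, with $F_j$ symmetric and $j$-linear. Then $F(\Sigma)$ has the unbiased estimator
$$\hat F=\sum_{j=0}^D\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j}^{*}F_j(\mathbf X_{i_1}\mathbf X_{i_1}^\top,\dots,\mathbf X_{i_j}\mathbf X_{i_j}^\top), \tag{2.3}$$
where $\sum^*$ runs over distinct indices. Let $T_k$ be the estimator (2.3) for $F=Q_k^{\,\ell}$. Taking this power allows a variance bound to control all candidates at once. The bandwidth is estimated by
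$$\hat K=\max\{1\le k\le p/2:\ T_k>(2\tau_k)^{2\ell}\},\qquad \max\emptyset=0 .$$

**Theorem 2.1.** *Under Assumption 2.1, there is a constant $C$ depending only on $\kappa$ such that*
$$\max_{0\le K\le p/2}\ \sup_{\Sigma\in\mathcal U_2(K,\,C\delta_K\lambda_K^9)}P(\hat K\ne K)\to0 .$$

**Remark 2.1.** The criterion uses the spectral interval, but neither the order of $K$ nor the signal strength. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation. The criterion is designed to locate the statistical limit, and we make no claim about its computational cost.

### 2.3 Optimality

The next theorem shows that, just below $\delta_K$, two adjacent bandwidths cannot be told apart better than by guessing.

**Theorem 2.2.** *Under Assumption 2.1, there is a constant $c>0$ depending only on $\kappa$ such that, for every sequence $2\le K\le p/2$ and $\delta=c\,\delta_K\lambda_K^{-4}$,*
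$$\liminf_{n\to\infty}\ \inf_{\tilde K}\ \sup_{\Sigma\in\mathcal U_1(K,\delta)\cup\,\mathcal U_1(K-1,\delta)}P\{\tilde K\ne K(\Sigma)\}\ge\frac12 ,$$
*where the infimum is over all estimators.*

**Corollary 2.1.** *Let Assumption 2.1 hold, let $K_n\le p/2$, and let $r\in\{1,2\}$. There exist $\delta=\delta(n)\to0$ and an estimator that is uniformly consistent on $\bigcup_{K\le K_n}\mathcal U_r(K,\delta)$ if and only if $K_n\le np^{o(1)}$.*

**Remark 2.2.** The theorems describe three regimes.

1. If $K\le n$, then $\delta_K=n^{-1/2}p^{-1/4}$. Up to logarithms, this is smaller than the requirement of Zhu et al. [2025] by the factor $p^{1/4}$.
2. If $K/n$ is a constant larger than one, the threshold is still a power of $n\sqrt p$. For $\kappa=4$, $K=2n$ and $p=n^2$, it is about $n^{-0.63}$. This is below the level $n^{-1/2}$ needed to detect one entry when all the others are known.
3. If $K/n\to\infty$, Lemma 3.1 gives
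$$\log\frac1{\delta_K}\sim\frac{\log(n\sqrt p)}{\log(K/n)}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Thus a bandwidth such as $K=n^{10}$ can be recovered exactly, from a vanishing signal, as soon as $\log p/\log n\to\infty$.

The powers of $\lambda_K$ in the two theorems are not optimized.

## 3. Proof of main results

Throughout, Assumption 2.1 holds and $n$ is large, so that $\ell\asymp\log(1/\varepsilon_n)$ and $\ell^3\lesssim n$. All constants depend only on $\kappa$. We write $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable and put $\bar d=\lceil\kappa\ell\rceil$.

Complex Gaussian variables are always centered and circular. The letter $\Gamma$ denotes a complex symmetric Gaussian matrix with
$$E\,\Gamma_{ij}\overline{\Gamma_{kl}}=\mathrm I\{i=k,j=l\}+\mathrm I\{i=l,j=k\}.$$
Its law is invariant under real orthogonal conjugation. We first give five lemmas.

**Lemma 3.1.** *For $\gamma\ge1$ we have $\alpha(\gamma)\asymp1/(1+\log\gamma)$, and $\alpha(\gamma)\log\gamma\to2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ as $\gamma\to\infty$. If $\gamma>0$ and $|\log\gamma-\log\max(1,K/n)|\lesssim1/\lambda_K$, then*
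$$\varepsilon_n^{\alpha(\gamma)}\asymp\delta_K,\qquad \ell^{\alpha(\gamma)}\le1+\alpha(\gamma)\ell\asymp\lambda_K . \tag{3.1}$$

*Proof.* For $\theta\le y\le\sqrt\gamma$, the factor $1-\theta y/\gamma$ lies in $[1/\kappa,1]$. Hence $J_\gamma(\sqrt\gamma)\ge J_\gamma(1)\asymp1$ and $J_\gamma(\sqrt\gamma)=\frac12\log\gamma+O(1)$. Moreover,
$$J_\gamma(1)\to\int_\theta^1\frac{dy}{\sqrt{y(y-\theta)}}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
This proves the first two claims.

Now differentiate (2.1) with respect to $\log\gamma$. The logarithmic derivative of the integrand is bounded, and so is the contribution of the upper limit $\sqrt\gamma$. Thus $\log\alpha$ is a Lipschitz function of $\log\gamma$. Under the stated condition it follows that
$$|\alpha(\gamma)-\alpha(K/n)|\lesssim\alpha(K/n)/\lambda_K\le1/\log(1/\varepsilon_n).$$
Together with Bernoulli's inequality, this gives (3.1). □

**Lemma 3.2.** *Write $\Delta=\Delta(\rho,\varepsilon)$, $d=d(\rho,\varepsilon)$ and $\alpha=\alpha(\rho^2)$.*

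*(i) We have $\varepsilon^\alpha\lesssim\Delta\lesssim\{1+d/(\rho-1)\}\,\varepsilon^\alpha$.*

*(ii) There is a signed measure $\nu$ on $[0,\theta]$, with at most $d+3$ atoms and total variation at most one, such that*
$$\int\frac{d\nu(y)}{1-y}=\Delta,\qquad\Big|\int y^k\,d\nu(y)\Big|\le\varepsilon\rho^k\quad\text{for all }k\ge0 .$$

*Proof.* (i) Let $\gamma=\rho^2$. The Schwarz–Christoffel integral $J_\gamma$ maps the upper half-plane onto a rectangle, whose vertices are the images of $0,\theta,\gamma/\theta,\infty$. The image of $[0,\theta]$ has length
$$J^0=\int_0^\theta\{y(\theta-y)(1-\theta y/\gamma)\}^{-1/2}dy\ge\pi .$$
Inversion in the circle $|y|=\rho$ exchanges $0$ with $\infty$ and $\theta$ with $\gamma/\theta$, so it corresponds to reflection in a midline of the rectangle. Therefore $\varphi=\exp(\pi J_\gamma/J^0)$, extended by conjugation, maps $\{|y|<\rho\}\setminus[0,\theta]$ conformally onto an annulus $\{1<|z|<e^\Lambda\}$. It satisfies
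$$\log\varphi(1)=\alpha\Lambda\le J_\gamma(1)\lesssim1 .$$
In particular, $\alpha$ is the harmonic measure of the circle, seen from the point $1$ of the slit disc.

For the lower bound, let $f$ attain (2.2) and put $g(y)=1-(1-y)f(y)$. Note that $\Delta\ge|f_0-1|+\varepsilon|f_0|\ge\varepsilon$. Hence $|g|\le\Delta$ on the slit and $|g|\le(2+\rho)\Delta/\varepsilon$ on the circle. Since $g(1)=1$ and $\log|g|$ is subharmonic, $1\le\Delta\{(2+\rho)/\varepsilon\}^\alpha$. The factor $(2+\rho)^\alpha$ is bounded by Lemma 3.1.

For the upper bound, take $j=\lfloor\log(1/\varepsilon)/\Lambda\rfloor$ and, as in Lu [2026, Theorem 3.5],
$$g=\frac{\varphi^j+\varphi^{-j}}{\varphi(1)^j+\varphi(1)^{-j}} .$$
The two boundary values of $\varphi$ at a point of the slit are reciprocal. Hence $g=\sum_ig_iy^i$ is holomorphic on the whole disc, with real coefficients. It is bounded by $2e^{-j\Lambda\alpha}$ on the slit and by $H=2e^{j\Lambda(1-\alpha)}$ on the disc.

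The function $(1-g)/(1-y)$ has coefficients $f_k=\sum_{i>k}g_i$, so Cauchy's estimate gives $|f_k|\le H\rho^{-k}/(\rho-1)$. Truncate it at degree $d$ and use $(\theta/\rho)^d\le\varepsilon$. This gives
$$\Delta\le2\kappa e^{-j\Lambda\alpha}+(\kappa+d+1)\,\varepsilon H/(\rho-1).$$
The bound follows because $\varepsilon H\le2e^{-j\Lambda\alpha}\le2e^{\alpha\Lambda}\varepsilon^\alpha$.

(ii) The formula $\mathcal N(g)=\min_{\deg f\le d}\{\|g-f\|_\infty+\varepsilon\|f\|_\rho\}$ defines a seminorm on $C[0,\theta]$. By the Hahn–Banach theorem, some signed measure $\nu$ satisfies $\int(1-y)^{-1}d\nu=\Delta$ and $|\int g\,d\nu|\le\mathcal N(g)$ for all $g$. Its total variation is at most one, and the moment bounds hold for $k\le d$.

The $d+2$ integrals in question form a point in the convex hull of the vectors $\pm((1-y)^{-1},1,y,\dots,y^d)$. By Carathéodory's theorem, $d+3$ atoms suffice to reproduce them. For $k>d$, the moment is at most $\theta^k\le\varepsilon\rho^k$ in absolute value. □

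**Lemma 3.3.** *Let $F$ be a real polynomial of degree at most $D<n$, and let $\Xi=(n-D)^{-1/2}\Sigma^{1/2}\Gamma\Sigma^{1/2}$. The estimator (2.3) satisfies*
$$\operatorname{Var}(\hat F)\le E|F(\Sigma+\Xi)-F(\Sigma)|^2 .$$

*Proof.* As a function of the $n$ matrices $\mathbf X_i\mathbf X_i^\top$, the estimator $\hat F$ is symmetric, affine in each argument, and equal to $F$ on the diagonal. These properties determine it, by polarization.

Write $F(\Sigma+H)=\sum_jF'_j(H,\dots,H)$ with $F_j'$ symmetric and $j$-linear, and let $H_i=\mathbf X_i\mathbf X_i^\top-\Sigma$. By uniqueness, (2.3) remains true with $F'_j$ and $H_i$ in place of $F_j$ and $\mathbf X_i\mathbf X_i^\top$. Terms with different index sets are now orthogonal, so
$$\operatorname{Var}(\hat F)=\sum_{j=1}^D\frac{j!\,(n-j)!}{n!}\,E\,F'_j(H_1,\dots,H_j)^2 .$$
The matrices $H_i$ and $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ have the same covariance. By Wick's formula,
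$$E|F'_j(\Xi,\dots,\Xi)|^2=j!\,(n-D)^{-j}E\,F'_j(H_1,\dots,H_j)^2,$$
and terms of different degrees are orthogonal. Finally, $n!/(n-j)!\ge(n-D)^j$. □

**Lemma 3.4.** *Let $\Gamma$ have order at most $s$. Let $P_1,\dots,P_r$ be products of the form $\Gamma B_1\Gamma\cdots B_{j-1}\Gamma$, $j\ge1$, where the $B_i$ are diagonal with entries of modulus at most one. Suppose the products contain $D$ factors $\Gamma$ in total. Then, for any complex array $c$ with Euclidean norm $\|c\|$,*
$$E\Big|\sum c_{i_1j_1\cdots i_rj_r}(P_1)_{i_1j_1}\cdots(P_r)_{i_rj_r}\Big|^2\le\Big(\frac{4rD}{s}\Big)^r(s+2D)^D\|c\|^2 .$$

*Proof.* All covariances in Wick's formula are nonnegative. We may therefore replace $c$ by $|c|$, replace each $B_i$ by $I$, and take the order to be $s$.

Each factor $\Gamma$ has two index positions. Matrix multiplication defines a partial matching $\pi_0$ of the $2D$ positions, which leaves $2r$ of them free. A Wick term is a bijection $\sigma$ from the positions of the conjugate product to those of the original product, sending factors to factors. It carries $\pi_0$ to a second partial matching $\pi_1$.

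The union of $\pi_0$ and $\pi_1$ consists of $u$ cycles and $2r$ paths, possibly of length zero. For some $h$, there are $h$ paths with both ends free in $\pi_0$, $h$ paths with both ends free in $\pi_1$, and $2r-2h$ mixed paths. The Wick term equals $s^u$ times an inner product of two arrays, each obtained from $|c|$ by contracting $h$ pairs of indices. By the Cauchy–Schwarz inequality, it is at most $s^{u+h}\|c\|^2$.

Close each unmixed path into a cycle, and join the mixed paths in pairs. This completes $\pi_0$ and $\pi_1$ to perfect matchings $\pi_0'$ and $\pi_1'$ whose union has $u+h+r$ cycles.

There are at most $(2r)^r$ choices of $\pi'_0$. Given $\pi'_1$, the bijection $\sigma$ is determined by the images of the first positions of the $r$ products, which leaves at most $(2D)^r$ choices. For fixed $\pi'_0$, choosing the pairs of $\pi_1'$ one at a time shows that
$$\sum_{\pi_1'}s^{\#\text{cycles}}=s(s+2)\cdots(s+2D-2).$$
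Hence $\sum_\sigma s^{u+h}\le s^{-r}(2r)^r(2D)^r(s+2D)^D$. □

The last lemma is the main tool for the lower bound. Let $N\ge n+1$, let $U$ be a Haar unitary matrix of order $N-1$, and put $S=UU^\top$. We use the Cauchy formula of Hua [1963, Chapter IV]. It states that, if $\Psi$ is holomorphic near the set of complex symmetric matrices of order $N-1$ with operator norm at most one, then
$$\Psi(Z)=E\{\Psi(S)\det(I-Z\bar S)^{-N/2}\},\qquad Z=Z^\top,\ \|Z\|<1. \tag{3.2}$$
The link between such kernels and Laplace transforms on the cone of positive matrices is classical; see Faraut and Korányi [1994].

Let $V$ be the upper left $n\times n$ block of $S$. Let $\zeta\in\mathbb C^q$ be independent of $V$, with independent complex Gaussian entries and $E|\zeta_i|^2=\kappa$.

**Lemma 3.5.** *Let $G_0=\sum_{j=1}^Nz_jz_j^\top$, where the $z_j\sim N_n(0,I)$ and $x_0\sim N_q(0,\kappa^{-1}I)$ are independent. For $t=(\Theta,\xi)$, with $\Theta$ real symmetric and $\xi\in\mathbb R^q$, write*
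$$e_t(G,x)=\exp\{-\tfrac12\operatorname{tr}(\Theta G)+\xi^\top x\},\qquad W=\Theta(I+\Theta)^{-1}.$$

*(i) Let $P_0$ be the law of $(G_0,x_0)+Z'$, where $Z'$ is independent of $(G_0,x_0)$. Let $P_1$ be a law such that, for all $t$ near zero,*
$$\int e_t\,dP_0<\infty,\qquad\int e_t\,dP_1=\Phi(W,\xi)\int e_t\,dP_0 .$$
*If $\Phi$ is holomorphic on $\{\|W\|<b\}\times\mathbb C^q$ for some $b>1$, then*
$$1+\chi^2(P_1,P_0)\le E|\Phi(V,\zeta)|^2 .$$

*(ii) If $\Phi(W)$ is a real homogeneous polynomial of degree $1\le D<N$, then $E|\Phi(V)|^2\le(N-D)^{-D}E|\Phi(\Gamma)|^2$, where $\Gamma$ has order $n$.*

*Proof.* (i) We may assume that the right-hand side is finite. For small $t$, put
$$L_t=\frac{e_t(G_0,x_0)}{E\,e_t(G_0,x_0)},\qquad k_t=\det(I-WV)^{-N/2}\exp(\xi^\top\zeta/\kappa).$$
An entire function $\Psi$ with $E|\Psi(\zeta)|^2<\infty$ satisfies $E\{\Psi(\zeta)\exp(\xi^\top\bar\zeta/\kappa)\}=\Psi(\xi)$. Combining this with (3.2) at $Z=W\oplus0$ gives
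$$E\{\Phi(V,\zeta)\overline{k_t}\}=\Phi(W,\xi). \tag{3.3}$$
The same identity applies to $k_{t'}$ in place of $\Phi$. A direct Gaussian integration then shows that
$$E(k_{t'}\overline{k_t})=\det(I-WW')^{-N/2}\exp(\xi^\top\xi'/\kappa)=E(L_{t'}L_t).$$
Thus $k_t\mapsto L_t$ extends to an isometry between the closed spans.

Project $\Phi(V,\zeta)$ onto the first span, and let $\phi(G_0,x_0)$ be the image of the projection. Then $E(\phi L_t)=\Phi(W,\xi)$ and $E|\phi|^2\le E|\Phi(V,\zeta)|^2$.

The complex measure $B\mapsto E[\phi\,\mathrm I\{(G_0,x_0)+Z'\in B\}]$ has the same Laplace transform as $P_1$ near zero, so it equals $P_1$. Hence $dP_1/dP_0$ is the conditional expectation of $\phi$ given $(G_0,x_0)+Z'$. Jensen's inequality proves (i).

(ii) Take $q=0$, and let $\mathcal H$ be the $L^2$ closure of the polynomials in $V$. It contains every $k_t$. Since $V$ and $e^{iu}V$ have the same law, each $\Psi\in\mathcal H$ is an orthogonal sum of homogeneous polynomials $\Psi_j$. If $\Psi$ is orthogonal to all $k_t$, then (3.3) gives $\sum_j\Psi_j(W)=0$ for all small real $W$, and so $\Psi=0$. The $k_t$ therefore span $\mathcal H$.

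Let $\psi$ be the estimator (2.3) for the polynomial $\Sigma\mapsto\Phi(I-\Sigma)$, computed from $z_1,\dots,z_N$. Under the density $L_t$, the $z_j$ have covariance $I-W$, so $E(\psi L_t)=\Phi(W)$. Thus the projection of $\psi$ onto the span of the $L_t$ is the isometric image of $\Phi(V)$, and $E|\Phi(V)|^2\le E\psi^2$. Since $E\psi=0$, Lemma 3.3 with sample size $N$ and $\Sigma=I$ completes the proof. □

### 3.1 The Proof of Theorem 2.1

*Proof.* Fix $\max(K,1)\le k\le p/2$, and drop the index $k$ from $s,\rho,\tau,f$ and $T$. Write $Q=Q_k(\Sigma)$. We have $\deg f\le\bar d$, so $Q_k^\ell$ has degree at most $D=2\ell\bar d$. Note that $D=o(n)$ and $D\bar d\lesssim n$. Let $\Xi$ be as in Lemma 3.3.

**Step 1: the bias.** A window $\bar A$ has more than $K$ elements, so $\Omega$ does not connect the indices on its left with those on its right. By the Schur complement formula, $\Sigma_{\bar A}^{-1}-\Omega_{\bar A}$ is supported on the first and the last $K\times K$ diagonal blocks. Thus $(\Sigma_{\bar A}^{-1})_{i,i+k}=\omega_{i,i+k}$.

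The spectrum of $I-\Sigma_{\bar A}$ lies in $[0,\theta]$, so $\|f(I-\Sigma_{\bar A})-\Sigma_{\bar A}^{-1}\|\le\tau$. Therefore
$$|\sqrt Q-w_2(k)|\le\tau. \tag{3.4}$$

**Step 2: one window.** For $i\in A$, let $a_i$ and $a_i+e_i$ be the $(i,i+k)$ entries of $f(I-\Sigma_{\bar A})$ and $f(I-\Sigma_{\bar A}-\Xi_{\bar A})$, respectively. With $R_z=(zI-I+\Sigma_{\bar A})^{-1}$, Taylor's formula for the polynomial $f$ reads
$$e_i=\sum_{j=1}^{\bar d}\frac{(-1)^j}{2\pi\sqrt{-1}}\oint_{|z|=\rho}f(z)\,[R_z(\Xi_{\bar A}R_z)^j]_{i,i+k}\,dz .$$
The matrix $\Xi_{\bar A}$ has the law of $(n-D)^{-1/2}\Sigma_{\bar A}^{1/2}\Gamma\Sigma_{\bar A}^{1/2}$, with $\Gamma$ of order at most $s$. In an eigenbasis of $\Sigma_{\bar A}$, the matrix $\Sigma_{\bar A}^{1/2}R_z\Sigma_{\bar A}^{1/2}$ is diagonal, and its entries satisfy
$$\Big|\frac{1-y}{z-y}\Big|\le\frac{1-y}{\rho-y}\le\frac1\rho,\qquad 0\le y\le\theta .$$
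It also follows that $\|R_z\Sigma_{\bar A}^{1/2}\|\le\sqrt\kappa/\rho$.

We apply Minkowski's inequality in $j$ and $z$, and then Lemma 3.4 to the $\ell$th power of each term. For $\sum_{i\in A}a_ie_i$ we take $r=\ell$; the coefficient array has norm $(\sum_{i\in A}a_i^2)^{1/2}$. For $\sum_{i\in A}e_i^2$ we take $r=2\ell$; the array has norm $|A|^{1/2}$. Each factor $e_i$ then contributes at most
$$\sum_{j=1}^{\bar d}\rho\|f\|_\rho\cdot\frac{\kappa}{\rho^2}\cdot\rho^{-(j-1)}\Big(\frac{8\ell D}{s}\Big)^{1/2}\Big(\frac{s+2D}{n-D}\Big)^{j/2}\le\frac{C\ell^{5/2}\|f\|_\rho}{\sqrt n}=:v .$$
Here we used $\rho^2=s/n$, $s\ge n$ and $D\bar d\lesssim n$. Since $\|f\|_\rho\le\tau/(\ell^7\varepsilon_n)$, we have $v\lesssim\ell^{-9/2}p^{1/4}\tau$.

The variable $Z_A=\sum_{i\in A}(2a_ie_i+e_i^2)$ is a polynomial in $\Xi_{\bar A}$ with no constant term, so it has mean zero. We have shown that
$$\|Z_A\|_{L^{2\ell}}\le2v\Big(\sum_{i\in A}a_i^2\Big)^{1/2}+v^2|A|^{1/2}. \tag{3.5}$$

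**Step 3: the sum over windows.** Divide the segments into $\ell^2+\ell+1$ classes, according to their position modulo this number. Two windows in one class are more than $\ell k$ apart.

We have $\Sigma=\kappa^{-1}\sum_{j\ge0}(I-\Omega/\kappa)^j$. The terms with $j\le\ell$ have bandwidth at most $\ell k$, and the remainder has norm at most $\theta^\ell$. Let $\Sigma'$ be the restriction of $\Sigma$ to the union of the windows in one class, and let $\Sigma^\circ$ be its block diagonal part. Then $\Sigma'\preceq b\Sigma^\circ$ with $b=1+2\kappa\theta^\ell$.

Let $\Xi'$ and $\Xi^\circ$ be the corresponding complex Gaussian matrices. Since $\Sigma'\otimes\Sigma'\preceq b^2\,\Sigma^\circ\otimes\Sigma^\circ$, the matrix $b\,\Xi^\circ$ has the law of $\Xi'$ plus an independent complex Gaussian matrix. Adding the latter does not change the conditional mean of a polynomial. Hence every polynomial $\Psi$ of degree at most $D$ satisfies
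$$E|\Psi(\Xi')|^2\le E|\Psi(b\,\Xi^\circ)|^2\le b^{2D}E|\Psi(\Xi^\circ)|^2\le2E|\Psi(\Xi^\circ)|^2 .$$
Take $\Psi=(\sum_AZ_A)^\ell$, with the sum over the class. Under $\Xi^\circ$, the $Z_A$ are independent and keep their marginal laws. The Marcinkiewicz–Zygmund inequality therefore gives
$$\Big\|\sum_AZ_A\Big\|_{L^{2\ell}}\lesssim\Big(\ell\sum_A\|Z_A\|_{L^{2\ell}}^2\Big)^{1/2}.$$
We sum over the classes by the Cauchy–Schwarz inequality, and use (3.5) and $p-k\ge p/2$. For large $n$ this yields
$$\eta:=\|Q_k(\Sigma+\Xi)-Q\|_{L^{2\ell}}\le\frac{C\ell^{3/2}(v\sqrt Q+v^2)}{\sqrt p}\le\frac{Q+\tau^2}{\ell^2}.$$
By Lemma 3.3 and the binomial formula,
$$ET=Q^\ell,\qquad\operatorname{Var}(T)^{1/2}\le(Q+\eta)^\ell-Q^\ell. \tag{3.6}$$

**Step 4: the two errors.** If $k>K$, then $Q\le\tau^2$ by (3.4), and (3.6) gives $ET^2\le2\tau^{4\ell}$. By Markov's inequality and a union bound,
$$P(\hat K>K)\le2p\,16^{-\ell}\to0 .$$

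If $k=K\ge1$ and $w_2(K)\ge4\tau_K$, then $Q\ge9\tau^2$. Thus $(2\tau)^{2\ell}\le Q^\ell/2$ and $\operatorname{Var}(T)^{1/2}\le4Q^\ell/\ell$. By Chebyshev's inequality, $P(\hat K<K)\le64/\ell^2$.

It remains to bound $\tau_K$. The value $\gamma=\rho_K^2$ satisfies the condition for (3.1), so
$$d(\rho_K,\ell^7\varepsilon_n)\lesssim1+\alpha(\gamma)\ell\lesssim\lambda_K .$$
If $K\le4n$, then $(\rho_K-1)^{-1}\lesssim\ell\asymp\lambda_K$. Otherwise $(\rho_K-1)^{-1}\le1$. Lemma 3.2(i) and (3.1) now give
$$\tau_K\lesssim\lambda_K^2\,(\ell^7\varepsilon_n)^{\alpha(\gamma)}\lesssim\lambda_K^9\delta_K .$$
So $w_2(K)\ge4\tau_K$ on the class in the theorem, once $C$ is large enough. □

### 3.2 The Proof of Theorem 2.2

*Proof.* We construct priors on $\mathcal U_1(K,\delta)$ and on $\mathcal U_1(K-1,\delta)$ such that both mixture laws of the data have $\chi^2$ divergence $o(1)$ from one reference law. Their total variation distance then tends to zero, which proves the theorem.

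Write $\lambda=\lambda_K$. When $K>n$, put
$$N=K-\Big\lfloor\frac K{2\lambda}\Big\rfloor,\qquad\rho^2=\frac{N-4\bar d}{n+8\bar d}.$$
Then (3.1) holds with $\gamma=\rho^2$.

**Step 1: the case $K\le n$ or $\rho\le1$.** Here $\delta_K\asymp\varepsilon_n$ and $\lambda\asymp\ell$. The reference covariance is $(1-\theta/2)I$.

For $k\in\{K-1,K\}$, choose at least $(p-k)/2$ disjoint pairs $\{i,i+k\}$. Give them correlations $\pm a$ with independent uniform signs, where $a=\varepsilon_n/\ell$. The resulting matrices lie in $\mathcal U_1(k,a/2)$, and $a\gtrsim\delta_K/\lambda$. A Gaussian integration gives
$$1+\chi^2\le\Big\{\frac{(1-a^2)^{-n}+(1+a^2)^{-n}}2\Big\}^p\le\exp(Cpn^2a^4)\to1 .$$

From now on $K>n$ and $\rho>1$. In particular, $N\ge n+1$.

**Step 2: linked pairs.** Apply Lemma 3.2(ii) with $\varepsilon=\varepsilon_n/(\ell^2\rho)$. Let $\nu$ have masses $\nu_j$ at points $y_j$, $1\le j\le L$. By Lemmas 3.1 and 3.2(i),
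$$L\lesssim\lambda,\qquad\Delta=\Delta(\rho,\varepsilon)\gtrsim\delta_K\lambda^{-2}.$$
Define $\beta_j=y_j(\theta-y_j)\nu_j$, $\mu_0=\int(\theta-1-y)\,d\nu$, and
$$M(w)=\mu_0+\sum_{j=1}^L\frac{\beta_jw}{1-y_jw}=\int\Big(\frac{\theta-y}{1-yw}-1\Big)d\nu(y)=\sum_{k\ge0}\mu_kw^k .$$
The properties of $\nu$ give
$$M(1)=-\Delta/\kappa,\qquad|\mu_k|\le\min(\theta^k,\,2\varepsilon\rho^{k+1}). \tag{3.7}$$

Let $c_1=\theta/(6\kappa^3)$. A *unit* consists of a visible variable $a$ of variance $1-\theta/2$ and independent hidden variables $u_1,\dots,u_L$, with
$$\operatorname{Var}(u_j)=1-y_j,\qquad\operatorname{Cov}(a,u_j)=\sqrt{c_1|\beta_j|}.$$
Take two independent units $(a,u)$ and $(b,u')$. To *link* them with a sign $\sigma=\pm1$, change only the following covariances:
$$\operatorname{Cov}(b,u'_j)=0,\qquad\operatorname{Cov}(b,u_j)=-\sigma\operatorname{sgn}(\beta_j)\sqrt{c_1|\beta_j|},\qquad\operatorname{Cov}(a,b)=\sigma c_1\mu_0 .$$

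Linked or not, the joint covariance matrix $\Sigma_*$ of the two units satisfies $\kappa^{-1}I\preceq\Sigma_*\preceq I$. Indeed, in the quadratic form of $I-\Sigma_*$, each cross term between a visible and a hidden coordinate obeys
$$2\sqrt{c_1|\beta_j|}\,|xx'|\le2c_1|\nu_j|\,x^2+\tfrac12y_j\,x'^2 .$$
A hidden coordinate appears in at most two such terms, and its diagonal entry is $y_j$. A visible coordinate is charged at most $2c_1+c_1|\mu_0|\le\theta/2$ in total, and its diagonal entry is $\theta/2$. The same argument, with $\theta-y_j$ in place of $y_j$, applies to $\Sigma_*-\kappa^{-1}I$.

In a linked pair, the conditional covariance of $a$ and $b$ given the hidden variables is $\sigma c_1M(1)$. Their conditional covariance matrix has determinant at most one. Hence
$$|(\Sigma_*^{-1})_{ab}|\ge c_1\Delta/\kappa. \tag{3.8}$$

**Step 3: the priors.** Let $m=\lfloor(K-N)/(200L)\rfloor$. Then $m\gtrsim K/\lambda^2\to\infty$ and $m\le N/128$.

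Consider a block of $K+m$ coordinates. Put the visible variables of $2m$ independent units at the positions $1,\dots,m$ and $K+1,\dots,K+m$. Fill the middle $K-m$ positions with the $2mL$ hidden variables and with independent $N(0,1)$ variables. There are at least $N$ of the latter. We use three versions of the block:

- the reference version has no links;
- version $K$ links the positions $i$ and $K+i$, for $i\le m$;
- version $K-1$ links the positions $i+1$ and $K+i$, for $i\le m-1$.

The signs of the links are independent and uniform. In every version, we finally rotate the middle coordinates by a Haar orthogonal matrix, which is the same for all $n$ observations. The full vector consists of $\lfloor p/(K+m)\rfloor$ independent blocks, completed by independent $N(0,1)$ coordinates.

Two positions in a block at distance $K$ or more are both visible. The rotation changes neither the spectrum nor the precision entries between visible positions. Thus version $k\in\{K-1,K\}$ has bandwidth exactly $k$, and (3.8) gives
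$$w_1(k)\ge\frac{m-1}{4K}\cdot\frac{c_1\Delta}{\kappa}\gtrsim\delta_K\lambda^{-4}.$$
So both priors are supported on the required classes when $c$ is small.

**Step 4: the divergence in one block.** Let $x\in\mathbb R^{2mn}$ collect the visible data. Let $X_{\rm mid}$ be the $n\times(K-m)$ matrix of the middle data, and put $G=X_{\rm mid}X_{\rm mid}^\top$. Because of the rotation, the conditional law of the data given $(G,x)$ is the same in all three versions. It suffices to compare the laws of $(G,x)$, which can be computed before rotating.

The reference law has the form required in Lemma 3.5(i). The $N$ standard normal coordinates supply $G_0$. Since $\Sigma_*\succeq\kappa^{-1}I$, independent $N(0,\kappa^{-1})$ noise can be split off each visible variable, and this supplies $x_0$.

To compute the ratio of Laplace transforms, we may take $\Theta$ to be diagonal, since the law of the data is invariant under orthogonal transformations of the $n$ observations. Consider one observation and one pair of units. Let $\vartheta$ be the corresponding entry of $\Theta$, and put $w=\vartheta/(1+\vartheta)$.

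Tilt the law by $\exp\{-\frac\vartheta2\sum_j(u_j^2+u_j'^2)\}$. The normalizing constant does not depend on the link. The tilt subtracts from the covariance matrix of $(a,b)$ the sum, over the hidden variables, of
$$\frac{\vartheta}{1+\vartheta(1-y_j)}\,gg^\top=\frac{w}{1-y_jw}\,gg^\top,$$
where $g$ is the covariance of that hidden variable with $(a,b)$. So the tilted variances of $a$ and $b$ do not depend on the link. Their tilted covariance is $\sigma c_1M(w)$ with the link and zero without it.

Averaging over the signs, the ratio of Laplace transforms is
$$\Phi(W,\xi)=\prod_{(a,b)\text{ linked}}\cosh\{c_1\xi_a^\top M(W)\xi_b\},\qquad\xi_a,\xi_b\in\mathbb R^n .$$
This function is holomorphic for $\|W\|<1/\theta$.

Let $t_1,\dots,t_n$ be the squared singular values of $c_1\kappa M(V)$, and let $Y=(\sum_it_i)^{1/2}$. By (3.7) and $\|V\|\le1$, we have $t_i\le1/36$. Given $V$,
$$E|c_1\zeta_a^\top M(V)\zeta_b|^{2j}=(j!)^2h_j(t),$$
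where $h_j$ is the complete homogeneous symmetric polynomial. Hence, given $V$,
$$E|\cosh\{c_1\zeta_a^\top M(V)\zeta_b\}|^2=\sum_{j\text{ even}}h_j(t)\le\exp\{4\min(Y^2,Y^4)\}.$$
For the inequality, use $h_j(t)\le Y^{2j}$ when $Y^2\le1/2$, and $\sum_jh_j(t)=\prod_i(1-t_i)^{-1}\le e^{2Y^2}$ otherwise. By Lemma 3.5(i), the divergence of either linked version from the reference satisfies
$$\chi^2_{\rm block}\le E\exp\{4m\min(Y^2,Y^4)\}-1. \tag{3.9}$$

**Step 5: the size of $Y$.** The quantity $\|V^k\|_F^8$ is a sum of $n^8$ squared moduli of products of four entries of $V^k$. For $1\le k\le\bar d$, Lemma 3.5(ii) and Lemma 3.4 with $r=4$ give
$$E\|V^k\|_F^8\le(64kn)^4\Big(\frac{n+8k}{N-4k}\Big)^{4k}\le(64kn)^4\rho^{-8k}.$$
For the other $k$ we use $\|V^k\|_F\le\sqrt n$. By (3.7) and $\theta^{\bar d}\le1/(np)$,
$$\|Y\|_{L^8}\lesssim\sqrt n\,(\ell^{3/2}\varepsilon\rho+\theta^{\bar d})\lesssim\ell^{-1/2}p^{-1/4}. \tag{3.10}$$

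In the Frobenius norm, $Y$ is a Lipschitz function of $U$, with constant at most $2c_1\kappa\sum_kk\theta^k\le1/3$. By Meckes and Meckes [2013, Corollary 17], a $b$-Lipschitz function of a Haar unitary matrix of order $N-1$ exceeds its mean by $t$ with probability at most $\exp\{-(N-1)t^2/(12b^2)\}$. Thus $P(Y\ge EY+t)\le e^{-Nt^2/2}$. Since $m\le N/128$,
$$E\exp\{32m(Y-EY)_+^2\}\le2 .$$
Separating the cases $Y\le2EY$ and $Y>2EY$ shows that
$$\min(Y^2,Y^4)\le16(EY)^4+4(Y-EY)_+^2 .$$
Now apply $e^u-1\le ue^u$ and the Cauchy–Schwarz inequality to (3.9), and use (3.10):
$$\chi^2_{\rm block}\le4\sqrt2\,m\|Y\|_{L^8}^4\exp\{64m(EY)^4\}\lesssim\frac m{p\ell^2}.$$
There are at most $p/K$ independent blocks, and $m\le K$. The divergence for the full data is therefore $O(\ell^{-2})$. □

### 3.3 The Proof of Corollary 2.1

*Proof.* By Lemma 3.1,
$$\log(1/\delta_K)\asymp\frac{\ell}{1+\log\max(1,K/n)},$$
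and $\ell\asymp\log p$ whenever $n<K\le p/2$.

If $K_n\le np^{o(1)}$, then $\max_{K\le K_n}\delta_K\lambda_K^9\to0$, and Theorem 2.1 applies. Otherwise, $\delta_{K_n}$ is bounded away from zero along a subsequence. Along that subsequence, Theorem 2.2 rules out consistency at a fixed positive signal level. □
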